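# Optimal Error Tails for Sparse Recovery in α-Stable Noise, Attained in Polynomial Time with Hilbert Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reweighted hard thresholding with an $\ell_p$ loss is designed for impulsive noise, but an error bound proportional to the $\ell_2$ norm of the noise does not even give a finite mean squared error (MSE). We determine how far such a bound can be improved. Let a $K$-sparse vector in $\mathbb R^n$ be observed through $m$ linear measurements in i.i.d. symmetric $\alpha$-stable noise, where $K\ge2$, $m,n\ge 2K$ and $0<\alpha<2$. Put $N=m-2K+1$. For every matrix and decoder, the worst-case probability of an error above $T$ is at least of order $T^{-d^*}$, where $d^*=\alpha\lceil N/2\rceil+\min(\alpha,1)\lfloor N/2\rfloor$. For the Hilbert matrix, a polynomial-time decoder based on lattice reduction attains this rate, up to powers of $\log T$ and a prefactor exponential in a polynomial of $m$ and $\log n$. For $\alpha\le1$, the exponent is about twice the largest one available from worst-case outlier correction. We also find the exact number of measurements needed for bounded MSE: $2K-1+\lceil2/\alpha\rceil$, with one more when $\alpha=1$.**

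***Index Terms*—Robust recovery, impulsive noise, tail exponent, lattice reduction, $\ell_p$ loss**

## I. Introduction

A $K$-sparse vector $x\in\mathbb R^n$ is observed through $y=\Phi x+e$, with a fixed matrix $\Phi\in\mathbb R^{m\times n}$. Throughout, $K\ge2$, $n\ge2K$, and the entries of $e$ are i.i.d. with a density $f$ satisfying

$$c_f(1+|t|)^{-1-\alpha}\le f(t)\le C_f(1+|t|)^{-1-\alpha},\qquad 0<\alpha<2, \tag{1}$$

for constants $c_f,C_f>0$. This includes every non-Gaussian symmetric $\alpha$-stable law. We judge a decoder $\hat x=\hat x(y)$ by

$$\mathcal P(T)=\sup_{\|x\|_0\le K}\Pr(\|\hat x-x\|_2>T).$$

Its MSE is *bounded* if $\sup_{\|x\|_0\le K}\mathbb E\|\hat x-x\|_2^2<\infty$.

Bharti, Mukhopadhyay and Murmu [1] proposed two reweighted hard thresholding algorithms, IRHT and IRHTP, for the problem

$$\min_{\|z\|_0\le K}\ \sum_{j=1}^m\left[(y-\Phi z)_j^2+\epsilon^2\right]^{p/2},\qquad 0<p<2. \tag{P1}$$

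Their Theorem 3.1 bounds the limiting error by $C\|e\|_2$, assuming the restricted isometry property (RIP) and an $\epsilon$ exceeding a multiple of $\|y\|_p$. Under (1), this gives $\mathcal P(T)=O(T^{-\alpha})$, the tail of a single noise sample, however large $m$ is. It does not control the MSE reported in their experiments. We ask how light the tail can be made, and how many measurements make the MSE bounded.

The tail criterion is due to Jurečková [2]. For a broad class of regression estimators, He *et al.* [3] showed that the exponent is essentially $\alpha$ times the number of outliers needed for breakdown. The logarithmic loss has the highest breakdown point in fixed-design regression [4] and underlies Lorentzian hard thresholding [5]. For its location estimator, Okamura [6] proves a tail bound with an exponent below $\alpha m/4$ for large $m$. In sparse recovery with Gaussian matrices, $\ell_1$ regression corrects any fraction of adversarial outliers below about $0.239$ [7].

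Worst-case correction cannot yield the answer. For $m\ge2K$, put

$$N=m-2K+1,\qquad d^*=\alpha\lceil N/2\rceil+\min(\alpha,1)\lfloor N/2\rfloor. \tag{2}$$

For every matrix, there are arbitrarily distant sparse signals whose measurements differ in at most $N$ places. No decoder can therefore correct $\lceil N/2\rceil$ adversarial outliers, and this approach gives at most the first term of $d^*$.

Our contributions are as follows.

1) No matrix and decoder have a tail exponent above $d^*$ (Theorem 3.1(a)).
2) For the Hilbert matrix and every $m\ge2K$, a polynomial-time decoder attains $d^*$ without knowing $f$ or $\alpha$, with a large but singly exponential prefactor (Theorem 3.1(b)). This is the main result.
3) We determine the least $m$ for which some matrix and decoder have bounded MSE, including the critical cases $d^*=2$ (Theorem 3.2).
4) The exponent $\alpha$ cannot be improved for limits of IRHT or IRHTP when $p>1$, or when $\epsilon$ is as large as [1] requires. For $p\le1$ and fixed $\epsilon$, even the global minimizer of (P1) has exponent at most $\alpha(\lfloor N/2\rfloor+1)$ (Theorem 3.3).

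The decoder builds on earlier ideas. Wolf [8] observed that real codes can correct generic impulses beyond half their distance by combinatorial search. Interleaved codes can be decoded efficiently beyond that radius when the errors have high rank [9], [10], and our equation (5) is a simultaneous Welch–Berlekamp equation of the kind used in [11]. Here there is only one received word. We use lattice reduction [12] to extract from it a subspace that acts as the interleaved words. Gamarnik and Zadik [13] used lattice reduction for regression with rational signals and generic matrices. In our setting the matrix is rational, the signal is arbitrary, and the randomness comes from the noise.

**Notations:** We write $[m]=\{1,\dots,m\}$, $\mathbb R^E$ for the vectors supported in $E$, and $\Phi_S$ for the columns indexed by $S$. The symbol $\Gamma$ denotes a quantity at most $2^{\mathrm{poly}(m,\log n)}$, for an absolute polynomial. The constant $C_0$ depends only on $\alpha$ and $C_f$. Positive constants $c,C$ may depend on all fixed parameters, but not on $T$ or $x$. All of these may change between lines.

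## II. Algorithm for Hilbert Measurements

In this section and in Lemmas 3.1 and 3.2, $m\ge2K$ and $\Phi_{ji}=1/(i+j)$. Every square submatrix is a nonsingular Cauchy matrix. Hence

$$V(S,E):=\operatorname{range}(\Phi_S)+\mathbb R^E\quad\text{has dimension}\quad\min(m,|S|+|E|). \tag{3}$$

Let $\bar y$ be $y$ rounded to the nearest integer vector. For an integer *level* $t\ge0$, the outliers of a $K$-sparse vector $z$ form the set

$$E_z(t)=\{j:|(\bar y-\Phi z)_j|>2^t\}.$$

Clean measurements nearly satisfy integer relations with small coefficients, whereas large random outliers rarely take part in such relations. We collect these relations in a matrix $G_t$.

Put $R=(m+n)^{2m}$. If $2^t\ge\|\bar y\|_\infty$, set $G_t=I_m$. Otherwise compute an LLL-reduced basis [12] of the lattice

$$\{(w,\,2^{-t}w^T\bar y):w\in\mathbb Z^m\}.$$

The rows of $G_t$ are the $w$-parts of the basis vectors of length at most $2^mR$. If there are none, $\ker G_t=\mathbb R^m$.

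**Lemma 2.1.** *At every level $t$:*

*(a) The rows $w$ of $G_t$ are independent integer vectors with $\|w\|_2\le2^mR$ and $|w^T\bar y|\le2^{m+t}R$.*

*(b) If $z\in\mathbb R^S$ and $|S|=K$, then $\ker G_t\subseteq V(S,E_z(t))$.*

For a $K$-sparse $z$, define

$$s_z(t)=|E_z(t)|,\qquad u_z(t)=\operatorname{rank}\,(G_t)_{E_z(t)},\qquad \kappa_z(t)=s_z(t)+u_z(t).$$

Thus $u_z\le s_z$, and $u_z$ counts the independent relations among the alleged outliers. The score of $z$ is

$$\mathcal F(z)=\sum_{t\ge0}\ell(\kappa_z(t)),\qquad
\ell(\kappa)=\begin{cases}\kappa,&\kappa<N,\\ N-\tfrac12,&\kappa=N,\\ N,&\kappa>N.\end{cases} \tag{4}$$

Only finitely many terms are nonzero. The sum $\sum_t s_z(t)$ is a discretized logarithmic loss, corresponding to $p\to0$ in (P1). The score adds the rank term and caps the contribution of each level.

**Algorithm 1** Lattice-aided sparse decoder

**Input:** $\bar y$, $K$, $n$. **Initialize:** $\mathcal L=\{0\}$.

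**for** each level $t$ with $2^t<\|\bar y\|_\infty$, each $s\in\{0,\dots,N\}$ and each $i_0\in[n]$ **do**

1) Compute $G_t$ and the orthogonal projection $v_t$ of $\bar y$ onto $\ker G_t$.
2) Find a nonzero polynomial $Q$ with $\deg Q\le K+s$ and $Q(-i_0)=0$, such that each $v\in\ker G_t$ has a polynomial $P_v$ satisfying
$$\deg P_v<K+s,\qquad Q(j)v_j=P_v(j)\quad(j\in[m]). \tag{5}$$
If there is none, skip step 3.
3) Let $S_Q=\{i\in[n]:Q(-i)=0\}$ and $E_Q=\{j\in[m]:Q(j)=0\}$. Solve $v_t=\Phi z+\eta$ with $z\in\mathbb R^{S_Q}$ and $\eta\in\mathbb R^{E_Q}$. If a solution exists and $z$ is $K$-sparse, add $z$ to $\mathcal L$.

**end for**

**Output:** a minimizer $\hat x$ of $\mathcal F$ over $\mathcal L$.

Step 3 has at most one solution, by (3) and $|S_Q|+|E_Q|\le K+N\le m$.

**Lemma 2.2.** *Algorithm 1 uses $\mathrm{poly}(m,n,\log(2+\|y\|_\infty))$ bit operations. There is a positive integer $B\le\mathrm{poly}(m,\log n)$ such that, for all $y$, all $K$-sparse $x,z$ and all levels $t$:*

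*(a) If $\kappa_x(t)\le N$, then $\mathcal L$ contains a vector within distance $2^{t+B}$ of $x$.*

*(b) If $\|z-x\|_2>2^{t+B}$, then $|E_x(t)\cup E_z(t)|\ge N$.*

*(c) If $\|z-x\|_2\le2^{t+B}$, then $E_z(t')=E_x(t')$ at all but at most $B+1+2m$ levels $t'\ge t$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

## III. Analysis of the Error Tail

The first lemma shows that a competing explanation of the data forces relations among the true outliers.

**Lemma 3.1.** *For any $K$-sparse $x,z$ and any level $t$,*

$$u_x(t)\ge\min\big(m-K,\ |E_x(t)\cup E_z(t)|\big)-s_z(t). \tag{6}$$

*Proof.* Omit $t$, and let $z\in\mathbb R^S$ with $|S|=K$. The space $\ker G_t\cap\mathbb R^{E_x}$ has dimension $s_x-u_x$. By Lemma 2.1(b), it lies in $V(S,E_z)\cap\mathbb R^{E_x}$. By (3), this intersection has dimension at most $K+s_z+s_x-\min(m,K+|E_x\cup E_z|)$. Rearranging gives (6). ∎

The second lemma shows that such relations are unlikely. For the true signal $x$, define

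$$a_j=|\{t:j\in E_x(t)\}|,\qquad A=\sum_ja_j=\sum_ts_x(t),\qquad U=\sum_tu_x(t).$$

We call $a=(a_1,\dots,a_m)$ the *profile* of the noise.

**Lemma 3.2.** *For every $K$-sparse $x$, every profile $a$ with sum $A$, and every integer $U_0\ge0$,*

$$\Pr(\text{the profile is }a,\ U\ge U_0)\le C_0^m\,\Gamma\,(U_0+1)^m\,2^{-\alpha A-U_0}. \tag{7}$$

*Proof.* Profile $a$ forces $1+|e_j|\ge2^{a_j-1}$. By (1), each value of $\bar y$ with this profile has probability at most $C_0^m2^{-(1+\alpha)A}$. We count the values for which $U\ge U_0$.

Let $W(t)$ be spanned by the rows of $G_0,\dots,G_t$ and the coordinate vectors indexed by $j\notin E_x(t)$. These spaces increase to $\mathbb R^m$, and $\dim W(t)\ge m-s_x(t)+u_x(t)$. Let $t_i$ be the first level with $\dim W(t)\ge i$. Then

$$\sum_it_i=\sum_t(m-\dim W(t))\le A-U.$$

Also $t_i\le a_{(i)}$, the $i$th smallest entry of $a$. Thus $U'=\sum_i(a_{(i)}-t_i)$ is at least $U_0$, and each value of $U'$ allows at most $(U'+1)^m$ sequences $(t_i)$.

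Choose a basis $w_1,\dots,w_m$ with $w_i$ among the generators of $W(t_i)$. If $w_i$ is a row of one of the matrices, Lemma 2.1(a) bounds both $w_i$ and the integer $w_i^T\bar y$. If it is the $j$th coordinate vector, then $w_i^T\bar y$ is an integer within $2^{t_i}$ of the fixed number $(\Phi x)_j$.

Given $t_i$, the pair $(w_i,w_i^T\bar y)$ therefore has at most $\Gamma2^{t_i}$ possible values. These $m$ pairs determine $\bar y$. The count is at most

$$\Gamma\sum_{U'\ge U_0}(U'+1)^m2^{A-U'}\le\Gamma(U_0+1)^m2^{A-U_0},$$

which proves (7). ∎

**Theorem 3.1.** *Assume (1), $K\ge2$ and $m,n\ge2K$.*

*(a) For every matrix there is $c>0$ such that every decoder satisfies $\mathcal P(T)\ge cT^{-d^*}$ for all $T\ge1$.*

*(b) For $\Phi_{ji}=1/(i+j)$, Algorithm 1 satisfies*

$$\mathcal P(T)\le C_0^m\,2^{\mathrm{poly}(m,\log n)}(\log_2T)^{2m}\,T^{-d^*}\qquad(T\ge2). \tag{8}$$

*Proof.* See Appendix B. ∎

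**Theorem 3.2.** *Assume (1), $K\ge2$ and $n\ge2K$, and put*

$$m_\alpha=\begin{cases}2K-1+\lceil2/\alpha\rceil,&\alpha\ne1,\\ 2K+2,&\alpha=1.\end{cases}$$

*If $m<m_\alpha$, no matrix and decoder have bounded MSE. If $m\ge m_\alpha$, the Hilbert matrix with Algorithm 1 has bounded MSE.*

*Proof.* See Appendix C. ∎

Call a $K$-sparse point *stationary* if the partial derivatives of the objective in (P1) vanish on its support. Local minimizers are stationary. So are limits of IRHT and IRHTP, as one sees by passing to the limit in their updates.

**Theorem 3.3.** *Assume (1), $K\ge2$, $m,n\ge2K$ and $0<p<2$. Let $\Phi$ be any matrix.*

*(a) Suppose the decoder returns a stationary point of (P1), where $\epsilon>0$ may depend on $y$. If $p>1$, or if $\epsilon\ge c_0\|y\|_p$ for a fixed $c_0>0$, then $\mathcal P(T)\ge cT^{-\alpha}$ for $T\ge1$. In particular, the MSE is unbounded.*

*(b) If $p\le1$, $\epsilon\ge0$ is fixed, and the decoder returns a global minimizer of (P1), then $\mathcal P(T)\ge cT^{-\alpha(\lfloor N/2\rfloor+1)}$ for $T\ge1$.*

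*Proof.* See Appendix D. ∎

*Remark III.1.* The Hilbert matrix is ill conditioned and the prefactor in (8) is large, so Algorithm 1 is not proposed for practical use. Controlling the prefactor still matters. A purely asymptotic claim would allow exhaustive search whenever $y$ has exponentially many digits, while (8) takes effect once $\log T$ is polynomially large.

*Remark III.2.* The construction is compatible with the RIP at a cost of $m_0=O(K\log(en/K))$ rows. Stack an $m_0$-row RIP matrix over $\beta$ times a Hilbert matrix with $m-m_0\ge2K$ rows, for a small $\beta>0$. By Hilbert's inequality, the RIP constants increase by at most $\pi^2\beta^2$. Decoding the rescaled lower block gives the exponent (2) with $m-m_0$ in place of $m$. We do not know whether $d^*$ can be attained efficiently for Gaussian matrices.

## IV. Numerical Illustration

The table evaluates the theorems at $m=256$, $n=512$ and $K=8$, the dimensions used in [1]. Here $N=241$. No simulation is involved.

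| $\alpha$ | Exponent limit in Theorem 3.3(a) | Exponent limit in Theorem 3.3(b) | Optimal exponent $d^*$ | Least $m$ for bounded MSE |
|---|---|---|---|---|
| 0.5 | 0.5 | 60.5 | 120.5 | 19 |
| 1 | 1 | 121 | 241 | 18 |
| 1.5 | 1.5 | 181.5 | 301.5 | 17 |

## Appendix A: Proofs of Lemmas 2.1 and 2.2

**Relations.** Lemma 2.1(a) follows from the construction. Part (b) is trivial when $G_t=I_m$.

Otherwise, we use that an LLL-reduced basis is computable in polynomial time and satisfies $\|b_j\|_2^2\le2^{i-1}\|b_i^*\|_2^2$ for $j\le i$, where $b_i^*$ are its Gram–Schmidt vectors [12, (1.7)]. A lattice vector whose last nonzero coefficient has index $i$ has length at least $\|b_i^*\|_2$. Hence every lattice vector of length at most $R$ lies in the span of the retained basis vectors.

Let $E=E_z(t)$. For $J\subseteq[m]\setminus E$ of size $K+1$, define $w\in\mathbb R^J$ by

$$w_j=m!\,\frac{\prod_{i\in S}(j+i)}{\prod_{j'\in J\setminus\{j\}}(j-j')}.$$

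The denominator divides $(j-1)!(m-j)!$, so these entries are nonzero integers. Also $w^T\Phi_S=0$, because the $K$th divided difference of a polynomial of degree $K-1$ vanishes. Therefore $|w^T\bar y|\le2^t\|w\|_1$, and the corresponding lattice vector has length at most

$$2\|w\|_1\le2m\cdot m!\,(m+n)^K\le R.$$

Thus $w$ lies in the row space of $G_t$. Fixing $K$ elements of $J$ and varying the last gives $\max(0,m-|E|-K)$ independent vectors. By (3), they span $V(S,E)^\perp$. This proves Lemma 2.1(b).

**Running time.** Condition (5) is linear and need only be imposed on a basis of $\ker G_t$. The algorithm therefore performs polynomially many lattice reductions and exact rational linear algebra operations, on inputs of polynomial length. Each candidate has polynomial bit length, so its score has polynomially many nonzero terms.

**Lemma 2.2(a).** Let $x\in\mathbb R^S$ with $|S|=K$, and write $E,s,u$ for $E_x(t),s_x(t),u_x(t)$. By Lemma 2.1(b),

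$$v_t=\Phi z+\eta,\qquad z\in\mathbb R^S,\quad\eta\in\mathbb R^E.$$

We have $\bar y-v_t=G_t^T(G_tG_t^T)^{-1}G_t\bar y$, interpreted as zero if $G_t$ has no rows. Lemma 2.1(a) and Cramer's rule give $\|\bar y-v_t\|_2\le\Gamma2^t$.

There are at least $m-N\ge K$ rows outside $E$, and $|(\Phi(z-x))_j|\le\Gamma2^t$ on each. Inverses of square submatrices of $\Phi$ have norm at most $\Gamma$, again by Cramer's rule. Hence $\|z-x\|_2\le2^{t+B}$ for a suitable $B$.

It remains to show that $z\in\mathcal L$. If $2^t\ge\|\bar y\|_\infty$, then $v_t=0$ and we may take $z=0$. Otherwise consider the pass with these values of $t,s$ and some $i_0\in S$. By Lemma 2.1(b), the polynomial $\prod_{i\in S}(X+i)\prod_{j\in E}(X-j)$ is feasible in step 2. Let $Q$ be any nonzero feasible polynomial. The hypothesis $s+u\le N$ means that

$$m-u\ge2K+s-1. \tag{9}$$

The space $Z=\ker G_t\cap\mathbb R^E$ has dimension $s-u$. Each vector $v$ of its reduced echelon basis has at most $u+1$ nonzero entries. By (9) and $K\ge2$, the polynomial $P_v$ has at least $K+s$ zeros, so it vanishes. Thus $Z\subseteq\mathbb R^{E_Q}$.

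Subtract an element of $Z$ from $\eta$ to clear the $s-u$ pivot coordinates. The result $\eta'$ has at most $u$ nonzero entries, and $v=\Phi z+\eta'\in\ker G_t$. Consider

$$\rho(X)=Q(X)\sum_{i\in S}\frac{z_i}{X+i}-P_v(X).$$

Since $Q(-i_0)=0$, multiplying $\rho$ by $\prod_{i\in S\setminus\{i_0\}}(X+i)$ gives a polynomial of degree at most $2K+s-2$. On the other hand, $\rho(j)=-Q(j)\eta'_j$ vanishes at $m-u$ or more points. By (9), $\rho\equiv0$.

Its residues $Q(-i)z_i$ and its values $-Q(j)\eta'_j$ are therefore zero. Hence $z\in\mathbb R^{S_Q}$ and $\eta\in\mathbb R^{E_Q}$, and step 3 adds $z$ to the list.

**Lemma 2.2(b).** If the union has fewer than $N$ elements, then $|(\Phi(z-x))_j|\le2^{t+1}$ on at least $2K$ rows. Inverting a $2K\times2K$ submatrix gives $\|z-x\|_2\le\Gamma2^t$. Enlarge $B$ accordingly.

**Lemma 2.2(c).** The rows of $\Phi$ have norm below one. If $t'>t+B$ and the two sets differ at $j$, then $|(\bar y-\Phi x)_j|\in[2^{t'-1},3\cdot2^{t'-1}]$. For each $j$, this holds at no more than two levels. There are $B+1$ remaining levels, namely $t\le t'\le t+B$. ∎

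## Appendix B: Proof of Theorem 3.1

**Lower bound.** We use Le Cam's two-point method. There is a $2K$-sparse unit vector $h$ with $(\Phi h)_j=0$ for $j>N$, since these are $2K-1$ linear conditions. Write $3Th=x'-x$ with $x,x'$ both $K$-sparse, and put $v=3\Phi h$.

No output is within $T$ of both signals. Thus $2\mathcal P(T)$ is at least the integral of the minimum of their two observation densities.

For an integer $0\le b\le\lfloor N/2\rfloor$, consider the observations $y=\Phi x+e$ with

- $|e_j|\le1$ for $j\le b$ and for $j>N$;
- $|e_j-Tv_j|\le1$ for $b<j\le2b$;
- $|e_j|\le T$ for $2b<j\le N$.

This set has volume $2^mT^{N-2b}$. Under either signal, $N-b$ noise entries are $O(T)$ and the others have magnitude at most one. Both densities are therefore at least $cT^{-(1+\alpha)(N-b)}$, which gives

$$\mathcal P(T)\ge cT^{-\alpha(N-b)-b}.$$

Take $b=0$ if $\alpha\le1$, and $b=\lfloor N/2\rfloor$ otherwise.

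**Comparison of scores.** We now consider Algorithm 1. Put $D=2N(B+1+2m)$. Let $t^*$ be the first level with $\kappa_x(t^*)\le N$, and let $z^*$ be the candidate supplied by Lemma 2.2(a). Below $t^*$, every term of $\mathcal F(x)$ takes the maximum value $N$. Lemma 2.2(c) therefore gives

$$\mathcal F(\hat x)\le\mathcal F(z^*)\le\mathcal F(x)+D/2.$$

Suppose $\|\hat x-x\|_2>2^B$, and define the integer $k\ge1$ by

$$2^{k+B-1}<\|\hat x-x\|_2\le2^{k+B}.$$

At a given level, write $E,s,u,\kappa$ for the quantities of $x$, and $E',s',u',\kappa'$ for those of $\hat x$. Put $\Delta=\ell(\kappa)-\ell(\kappa')$. Lemma 2.2(c) gives $\sum_{t\ge k}\Delta\le D/2$, so

$$\sum_{t<k}\Delta\ge-D. \tag{10}$$

For $t<k$, Lemma 2.2(b), Lemma 3.1 and $m-K\ge N+1$ give

$$|E\cup E'|\ge N,\qquad u\ge N-s',\qquad u'\ge N-s. \tag{11}$$

In particular $\kappa+\kappa'\ge2N$. We claim that

$$\kappa\ge N+\Delta\qquad(t<k). \tag{12}$$

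If $\kappa<N$, then $\kappa'>N$ and equality holds. If $\kappa=N$, then $\kappa'\ge N$ and $\Delta\le0$. If $\kappa>N$, then either $\kappa'\ge N$ and $\Delta\le1/2$, or $\kappa'<N$ and $\Delta=N-\kappa'\le\kappa-N$.

**Cost of an error.** We next prove

$$\alpha A+U\ge d^*k-2D. \tag{13}$$

By (10), it suffices to find one $\theta\in(0,2]$ such that $\alpha s+u\ge d^*+\theta\Delta$ at every level $t<k$. For $\alpha\le1$, this follows from $\alpha s+u\ge\alpha\kappa$ and (12), with $\theta=\alpha$.

For $1<\alpha<2$, put $M=\lceil N/2\rceil$. Then

$$\alpha s+u=(\alpha-1)s+\kappa,\qquad d^*=(\alpha-1)M+N.$$

At level $k-1$ we have $s+s'\ge N$. Since both counts are nonincreasing in $t$, one of them is at least $M$ at every level $t<k$. If it is $s$, (12) gives the claim with $\theta=1$.

Otherwise $s'\ge M$ throughout, and we take $\theta=\alpha$. Recall that $s\ge\lceil\kappa/2\rceil$. There are four cases.

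1) If $\kappa<N$, then $\Delta=\kappa-N$ and $s\ge\lceil\kappa/2\rceil\ge M+\Delta$.
2) If $\kappa\ge N$ and $\Delta\le0$, then $s\ge M\ge M+\Delta$.
3) If $\kappa>N>\kappa'$, then (11) gives $s\ge N-u'=s'+\Delta\ge M+\Delta$.
4) If $\kappa>N=\kappa'$, then $\Delta=1/2$ and $s\ge M$, so $\alpha s+u\ge d^*+1\ge d^*+\alpha\Delta$.

In the first three cases, combine $s\ge M+\Delta$ with (12). This proves (13).

**Summation.** For an integer $\nu\ge0$, the event $\nu\le\alpha A+U<\nu+1$ allows at most $(1+(\nu+1)/\alpha)^m$ profiles. Apply (7) to each, with $U_0=\max(0,\lceil\nu-\alpha A\rceil)$. The event has probability at most $C_0^m\Gamma(\nu+1)^{2m}2^{-\nu}$. Summing over $\nu\ge\nu_0$ gives

$$\Pr(\alpha A+U\ge\nu_0)\le C_0^m\Gamma(\nu_0+1)^{2m}2^{-\nu_0}.$$

By (13), an error above $T$ implies this event with

$$\nu_0=\max\big(0,\lfloor d^*(\log_2T-B)-2D\rfloor\big).$$

Since $d^*\le2m$ and $B,D\le\mathrm{poly}(m,\log n)$, we obtain (8). ∎

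## Appendix C: Proof of Theorem 3.2

**Necessity.** The worst-case MSE is at least $T^2\mathcal P(T)$ for every $T$. If $m<2K$, there are arbitrarily distant signals with identical measurements, so $\mathcal P(T)\ge1/2$. If $2K\le m<m_\alpha$, then $d^*<2$ and Theorem 3.1(a) applies, except when $\alpha=1$ and $N=2$.

In that case, use the two signals of Appendix B and the disjoint sets

$$2^i<|e_1|\le2^{i+1},\qquad2^i<|e_2-Tv_2|\le2^{i+1},\qquad|e_j|\le1\quad(j>2),$$

for integers $0\le i<\log_2T$. The $i$th set has volume at least $4^i$, and both densities are at least $c4^{-i}T^{-2}$ on it. Hence $T^2\mathcal P(T)\ge c\log T\to\infty$.

**Sufficiency.** If $d^*>2$, integrate (8). The only remaining case with $m\ge m_\alpha$ is $\alpha<1$ and $\alpha N=2$. Here we show that, for a fixed signal, the most likely large errors occur at only a few scales. We keep the notation of Appendix B and consider outcomes with $k\ge1$.

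Call a level $t<k$ *tight* if $E=E'$ and $s=N$. Then

$$s-N-2\Delta+(3N+1)u\ge\mathbf 1\{t\text{ is not tight}\}. \tag{14}$$

At a tight level, this holds because $\Delta=0$. When $u\ge1$, it holds because $s-N-2\Delta\ge-3N$.

Suppose now that $u=0$. If $\kappa'\le N$, then (6) and $m-K>N$ give $|E\cup E'|\le s'\le N$. By (11), this forces $E\subseteq E'$, $s'=N$, $u'=0$ and $s\ge N$, so the level is tight. A nontight level with $u=0$ therefore has $\kappa'>N$. The left side of (14) is then $s-N+2(N-\ell(s))\ge1$.

Sum (14) and use (10) to obtain

$$|\{t<k:t\text{ is not tight}\}|+\sum_{t\ge k}s_x(t)\le\Xi:=A-Nk+(3N+1)U+2D. \tag{15}$$

By (10) and (12), $Y:=A+U-Nk+D\ge0$. We have $\Xi=Y+3NU+D$, so $U\le\Xi$ and

$$\alpha A+U=2k+\alpha Y+(1-\alpha)U-\alpha D\ge2k+c\,\Xi-C. \tag{16}$$

*Number of profiles.* Given $k$ and $\Xi$, inequality (15) implies $a_j\le k+\Xi$. If $\Xi<a_j<k-\Xi$, it also supplies a tight level below $a_j$ and another at or above $a_j$. Their outlier sets are nested, both have size $N$, and only one contains $j$. This is impossible. Each $a_j$ is thus within $\Xi$ of $0$ or $k$, leaving at most $(3\Xi+2)^m$ profiles.

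*Number of scales.* Given $\Xi$, either $k\le\Xi$ or some level $t\le\Xi$ is tight. In the latter case,

$$|(\Phi(\hat x-x))_j|\le2^{\Xi+1}$$

on $m-N\ge K$ rows. Hence $\hat x$ is within $C2^\Xi$ of one of the vectors $z_{S,J}\in\mathbb R^S$ defined by $(\Phi z_{S,J})_J=(\Phi x)_J$, where $|S|=|J|=K$. There are at most $\binom nK\binom mK$ such vectors, and they do not depend on the noise.

If $\|z_{S,J}-x\|_2\le2C2^\Xi$, then $k\le\Xi+O(1)$. Otherwise $\|\hat x-x\|_2$ is within a factor two of $\|z_{S,J}-x\|_2$. So, for fixed $x$ and $\Xi$, at most $C(\Xi+1)$ values of $k$ occur.

The values of $\Xi$, $k$ and $a$ determine $U$. Combining these two counts with (7) and (16) gives

$$\mathbb E\|\hat x-x\|_2^2\le4^B\left(1+C\sum_{\Xi\ge0}(\Xi+1)^{2m+1}2^{-c\Xi}\right).$$

This bound is finite and independent of $x$. ∎

## Appendix D: Proof of Theorem 3.3

If a nonzero $2K$-sparse vector lies in $\ker\Phi$, then $\mathcal P(T)\ge1/2$ and both claims hold. Assume otherwise.

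**Stationary points.** After permuting rows, $\Phi_{11}\ne0$. Let $x$ equal $2T$ on its first $K$ coordinates and zero elsewhere. For a large constant $\lambda$, the event

$$e_1\in[\lambda T,2\lambda T],\qquad|e_j|\le1\quad(j>1)$$

has probability at least $c_\lambda T^{-\alpha}$.

Suppose $\|\hat x-x\|_2\le T$ on this event. The residual $r=y-\Phi\hat x$ satisfies $\lambda T/2\le r_1\le3\lambda T$ and $|r_j|\le CT$ for $j>1$, with $C$ independent of $\lambda$. Since $\hat x_1\ne0$, stationarity gives

$$\sum_j\Phi_{j1}\psi(r_j)=0,\qquad\psi(r)=r(r^2+\epsilon^2)^{p/2-1}. \tag{17}$$

If $p>1$, then $\psi(\theta r)\ge\theta^{p-1}\psi(r)$ for $\theta\ge1$ and $r\ge0$. Thus, for $j>1$,

$$|\psi(r_j)|/\psi(r_1)\le(2C/\lambda)^{p-1}.$$

If instead $\epsilon\ge c_0\|y\|_p$, then $\epsilon\ge c_0\lambda T/2$, and

$$|\psi(r_j)|/\psi(r_1)\le(2C/\lambda)(1+36/c_0^2)^{1-p/2}.$$

In either case, the first term of (17) dominates the sum of the others when $\lambda$ is large. This contradiction proves (a).

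**Global minimizers.** Take $h$ from Appendix B and put $v=\Phi h\ne0$. Let $I$ index its $\lfloor N/2\rfloor+1$ largest entries in magnitude. Since $v$ has at most $N$ nonzero entries, $\|v_I\|_p^p>\|v_{I^c}\|_p^p$.

Write $\lambda Th=x'-x$ with both vectors $K$-sparse, and let $x$ be the signal. The event

$$|e_j-\lambda Tv_j|\le T\quad(j\in I),\qquad|e_j|\le1\quad(j\notin I)$$

has probability at least $c_\lambda T^{-\alpha|I|}$.

On this event, subadditivity of $|\cdot|^p$ bounds the objective at $x'$ above by $T^p(\lambda^p\|v_{I^c}\|_p^p+C)$. At every $z$ with $\|z-x\|_2\le T$, the objective is at least $T^p(\lambda^p\|v_I\|_p^p-C)$. Here $C$ does not depend on $\lambda$. For large $\lambda$, no such $z$ is a global minimizer, which proves (b). ∎
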